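# Listing the patterns of all closed connected subgraphs: the exponent 2/3 is attainable, and conditionally optimal for combinatorial algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacterial association studies can test one covariate for every closed connected subgraph (CCS) of a de Bruijn graph, as `CALDERA` does. Such graphs have millions of edges but only hundreds of samples, and existing methods can spend time proportional to the number $m$ of edges on each CCS. We ask how far this cost can be reduced, ignoring factors polynomial in the number of samples and in $\log m$.

Suppose that each of the $N$ CCSs is reported by its presence pattern and one of its nodes. We give a deterministic algorithm that lists them all in time and space $m+N\min(N,m^{2/3})$. Under the combinatorial clique hypothesis, no combinatorial algorithm achieves an exponent below $2/3$, even on de Bruijn graphs and after polynomial preprocessing. An analogous bound holds unconditionally for monotone circuits. Under the same hypothesis, the saving cannot be combined with that of Tarone's pruning: no combinatorial algorithm finds the significant CCSs in time $k_0m^{1-\varepsilon}$ after polynomial preprocessing, where $k_0$ is Tarone's correction factor.

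## 1 Introduction

A polymorphic gene spreads its association signal over many $k$-mers. Roux de Bézieux et al. [2021] pool this signal by testing, for each CCS of the de Bruijn graph, the presence of any of its $k$-mers. Their algorithm `CALDERA` grows CCSs from their neighbours. It discards branches that are untestable in the sense of Tarone [1990], and is much faster in experiments than the approach of Sese et al. [2014]. Graph size nevertheless remains an obstacle. Their *Pseudomonas* data have 280 samples and over 2.3 million nodes, and they leave metagenomic graphs as future work.

CCSs are also known as connectors, and can be listed with polynomial delay [Boley et al., 2010, Haraguchi and Nagamochi, 2020]. To our knowledge, all published worst-case bounds for general graphs are at least linear in the size of the graph per CCS. Some such cost is unavoidable when node sets are printed. An association test, however, only needs the set of samples in which the CCS is present. Costs per solution that are sublinear in the input have been sought for unions of sets and for models of DNF formulas [Mary and Strozecki, 2019, Capelli and Strozecki, 2021], but those problems have no connectivity constraint.

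The closest result on graphs concerns dynamic subgraph connectivity. Chan et al. [2011] switch one node on or off in amortized time $\tilde O(m^{2/3})$, and Jin and Xu [2022] prove a matching conditional bound for combinatorial data structures. This does not give a sublinear cost per CCS, because admitting one more sample can switch on a constant fraction of the nodes.

**Contributions.** We show that $m^{2/3}$ amortized time per CCS suffices on every graph, up to factors polynomial in the number of samples and in $\log m$ (Theorem 1). We construct de Bruijn graphs on which this exponent is optimal for combinatorial algorithms, assuming the combinatorial clique hypothesis (Theorem 2). Under the same assumption and restriction, no exponent below $1$ is possible when the work is charged only to the CCSs that survive pruning (Theorem 3). All proofs are in Supplementary S-1.

**Notation and goal.** Let $\mathcal G=(\mathcal V,E)$ be a connected undirected graph with $m\ge2$ edges. Each node $v$ has a *pattern* $\mathcal I(v)\subseteq[n]$, the set of samples in which it occurs. For a node set $\mathcal S$, put $\mathcal I(\mathcal S)=\bigcup_{v\in\mathcal S}\mathcal I(v)$, and let $Ne(\mathcal S)$ be the set of its neighbours outside $\mathcal S$.

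**Definition 1.** *A CCS is a non-empty connected node set $\mathcal S$ such that no $v\in Ne(\mathcal S)$ has $\mathcal I(v)\subseteq\mathcal I(\mathcal S)$. A descriptor of $\mathcal S$ is a pair $(\mathcal I(\mathcal S),v)$ with $v\in\mathcal S$.*

We write $N$ for the number of CCSs. Our goal is to output exactly one descriptor of each, on a random access machine. The notation $O^*$ hides a fixed polynomial in $n$ and $\log m$, and $\tilde O$ hides logarithmic factors.

## 2 Background on closed subgraphs and their cost

### 2.1 CCSs as connected components

For $T\subseteq[n]$, let $\mathcal G[T]$ be the subgraph induced by the nodes whose pattern is contained in $T$. The CCSs are exactly the connected components of the graphs $\mathcal G[T]$.

The closure $cl(\mathcal S)$ of a connected set $\mathcal S$ is the component of $\mathcal G[\mathcal I(\mathcal S)]$ that contains it. If $\mathcal S$ lies inside a CCS, so does $cl(\mathcal S)$. A descriptor determines its CCS, whose nodes can be recovered by one graph search.

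The next two lemmas let us move between arbitrary graphs, graphs of bounded degree and de Bruijn graphs. The de Bruijn graph of $n$ genomes has their $k$-mers as nodes, and joins two $k$-mers when they overlap in $k-1$ letters.

**Lemma 1.** *Suppose that $\mathcal G$ is obtained from $\mathcal G'$ by contracting disjoint connected node sets, each consisting of nodes with the same pattern. Then the CCSs of $\mathcal G$ and $\mathcal G'$ are in pattern-preserving bijection.*

**Lemma 2.** *If all node patterns of $\mathcal G$ are non-empty, one can construct in time $\tilde O(nm)$ a set of $n$ genomes whose de Bruijn graph, for some $k=O(\log m)$, has $O(m\log^2m)$ edges. Its CCSs with pattern different from $[n]$ are in pattern-preserving bijection with those of $\mathcal G$.*

### 2.2 The cost of exploring by neighbours

`CALDERA` examines each distinct pattern $\mathcal I(\mathcal S)\cup\mathcal I(v)$ with $v\in Ne(\mathcal S)$. Printing descriptors in place of node sets would not remove this cost.

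To see this, fix $j$. Take a star whose centre has the empty pattern, with one leaf for each non-empty set of at most $j$ samples. Then $m=\Theta(n^j)$ and $N=2^n$. At least half of the CCSs miss $n/2$ or more samples, and each of these has $\Omega(m)$ distinct extensions. A complete enumeration therefore takes $\Omega(Nm)$ steps. Since $j$ is arbitrary, this is not $O^*(Nm^{1-\varepsilon})$ for any $\varepsilon>0$.

### 2.3 The hardness assumption

**Combinatorial clique hypothesis** (see Jin and Xu [2022]). *For every fixed $r\ge3$ and $\varepsilon>0$, no combinatorial algorithm, even a randomized one, detects an $r$-clique in a $\nu$-vertex graph in time $O(\nu^{r-\varepsilon})$.*

As usual, "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication. Our reductions are valid for arbitrary algorithms and use no such methods. We do not use the Strong Exponential Time Hypothesis or the hyperclique hypothesis, in view of their recent refutations (see Fischer [2026] and the references there).

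## 3 Listing all CCSs in sublinear amortized time

Replace each node of degree $d$ by a path of $d$ copies, each taking one of its edges. By Lemma 1, we may assume in Sections 3.1 and 3.2 that $\mathcal G$ has maximum degree three and $O(m)$ nodes.

Fix an integer $1\le D\le m$. Call a CCS *light* if it has at most $D$ nodes, and *heavy* otherwise. We explore the light CCSs directly and represent the heavy ones in a much smaller graph. The resulting balance between $D^2$ and $m/D$ is the one found in Chan et al. [2011].

### 3.1 Light CCSs and hubs

A *step* is a pair $(\mathcal S,u)$ in which either $\mathcal S$ is a light CCS and $u\in Ne(\mathcal S)$, or $\mathcal S=\emptyset$ and $u$ is any node.

**Lemma 3.** *In time $O^*(mD+ND^2)$ one can compute all light CCSs, a set of $O^*(m/D)$ nodes called hubs, and a value $\mathcal S\cdot u$ for every step. This value is $cl(\mathcal S\cup\{u\})$ if that closure is light, and is a hub in that closure otherwise.*

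We also set $\mathcal S\cdot u=\mathcal S$ when $u\in\mathcal S$, and $h\cdot u=h$ when $h$ is a hub. Products are read from left to right. Growth thus stops at a hub as soon as the closure becomes heavy.

### 3.2 A small graph that represents the heavy CCSs

Different ways of growing inside one heavy CCS can stop at different hubs. To reconcile them, it suffices to record what happens when two steps are exchanged.

**Definition 2.** *A fork is a triple $(\mathcal S,u,v)$ such that $(\mathcal S,u)$ and $(\mathcal S,v)$ are steps and $\mathcal S\cup\{u,v\}$ is connected. We allow $u=v$. For every fork such that $cl(\mathcal S\cup\{u,v\})$ is heavy, the hub graph $\mathcal H$ has a link between the hubs $\mathcal S\cdot u\cdot v$ and $\mathcal S\cdot v\cdot u$, labelled $\mathcal I(\mathcal S\cup\{u,v\})$.*

Loops and parallel links are allowed. There are $O(m+ND^2)$ forks, and each link is obtained from a constant number of table entries.

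For any multigraph $\mathcal H$ whose links have labels $\lambda(e)\subseteq[n]$, let $\mathcal H[T]$ consist of the links with $\lambda(e)\subseteq T$ and their endpoints. A *piece* is a component of some $\mathcal H[T]$. The pattern $\lambda(P)$ of a piece $P$ is the union of its labels.

**Lemma 4.** *The pieces of the hub graph are in pattern-preserving bijection with the heavy CCSs. The vertices of each piece belong to the corresponding CCS.*

The proof follows the passage from local to global confluence in Newman [1942].

### 3.3 Adding one sample at a time

The hub graph has few vertices but many links, so we cannot afford to scan its links once per piece.

**Lemma 5.** *The patterns and vertex sets of all pieces $P$ of a multigraph with $K$ links can be listed in time $K+\sum_P|V(P)|$, up to a factor polynomial in $n$ and $\log K$.*

The method is related to zeta transforms on lattices [Björklund et al., 2016] and to sparsification [Eppstein et al., 1997]. It introduces the samples one by one, and assembles each piece from the vertex sets of smaller pieces.

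### 3.4 The enumeration algorithm

**Algorithm 1** List all CCSs

1. Reduce the maximum degree to three, and set $D=\lceil m^{1/3}\rceil$.
2. Compute the light CCSs, the hubs and the table of steps. Output a descriptor of each light CCS.
3. Build the hub graph.
4. List its pieces. Output the pattern and one vertex of each.

A simpler procedure is faster when $N<m^{2/3}$. Running the two side by side gives the following bound.

**Theorem 1.** *A deterministic combinatorial algorithm lists one descriptor of every CCS of any connected graph in time and space*
$$O^*\big(m+N\min(N,m^{2/3})\big).$$

## 4 Lower bounds

### 4.1 The exponent 2/3

Fix $s\ge2$. The *generalized Boolean product* of matrices $X^1,\dots,X^s\in\{0,1\}^{W\times\nu}$ is the array
$$y(a_1,\dots,a_s)=\bigvee_{w=1}^{W}\ \bigwedge_{j=1}^{s}X^j[w,a_j],\qquad a\in[\nu]^s .$$

**Lemma 6.** *Let $W=\nu^2$. From $X^1,\dots,X^s$ one can build in time $\tilde O(\nu^3)$ a connected graph with*
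$$n=O(\log\nu),\qquad \nu^2\le m=O(\nu^3),\qquad N=\tilde O(\nu^s).$$
*It consists of a fixed part and one entry node for each non-zero matrix entry. There are sets $T_a\subsetneq[n]$, independent of the matrices, such that $y(a)=1$ if and only if $T_a$ is the pattern of a CCS.*

The graph consists of $W$ parallel chains, in the style of the layered clique reductions for dynamic problems [Jin and Xu, 2022]. The additional requirement here is that the graph must have few CCSs in total. The chains share their two ends, so the first and last choice along a chain create no CCS private to that chain. This saves a factor $\nu^2$, which corresponds to the two free nodes of a fork.

**Theorem 2.** *Let $\varepsilon>0$ and $c\ge1$.*

*(a) Under the combinatorial clique hypothesis, no combinatorial algorithm lists the patterns of all CCSs in time $O^*(m^c+Nm^{2/3-\varepsilon})$.*

*(b) A combinatorial algorithm with time $O^*(m+Nm^{2/3-\varepsilon})$ or $O^*(m+N^{2-\varepsilon})$ would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.*

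*Both statements hold even for de Bruijn graphs of $O(\log m)$ genomes.*

Wegener [1982] proved that, for fixed $s\ge2$, a circuit of binary AND and OR gates needs $\Omega(W\nu^s)$ gates to compute the generalized Boolean product. This yields an unconditional bound in that model. We do not claim that Algorithm 1 belongs to the model.

**Corollary 1.** *Fix $s\ge2$, and take the graph of Lemma 6 with all entries equal to one. Consider a monotone circuit that is told which entry nodes are retained, and reports which CCS patterns still occur. It has $\Omega(Nm^{2/3}/\log^{O(1)}m)$ gates.*

### 4.2 The cost per CCS that survives pruning

Give the samples binary phenotypes. Let $p(\mathcal S)$ be the two-sided Fisher p-value of $\mathcal I(\mathcal S)$, and let $p^\star(\mathcal S)$ be the least p-value compatible with its margins.

Tarone's factor $k_0$ is the least positive integer $k$ such that at most $k$ CCSs have $p^\star\le\alpha/k$. A CCS is *testable* if $p^\star\le\alpha/k_0$, and *significant* if $p\le\alpha/k_0$.

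Theorem 1 finds the significant CCSs in time $O^*(m+Nm^{2/3})$. Pruning aims to replace $N$ by $k_0$, so one might hope for $O^*(m+k_0m^{2/3})$.

**Theorem 3.** *Fix $\alpha\in(0,1)$, $\varepsilon>0$ and $c\ge1$. Under the combinatorial clique hypothesis, no combinatorial algorithm lists the patterns of the significant CCSs in time $O^*(m^c+k_0m^{1-\varepsilon})$. This holds for stars and for de Bruijn graphs, even when the phenotypes are balanced and every node occurs in at least half of the samples.*

In these instances $p^\star$ can only increase as a CCS grows. The CCSs that survive pruning at the final threshold are therefore exactly the testable ones, and there are at most $k_0$ of them.

For a given threshold, time $O^*(m)$ per surviving CCS is attainable after an initial scan. Store all descriptors of each CCS found, and compute $cl(\mathcal S\cup\{u\})$ only if its pattern survives and its descriptor at $u$ is new.

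## 5 Discussion

For combinatorial algorithms, and under the combinatorial clique hypothesis, the best exponent of $m$ in the amortized cost is $2/3$ per CCS and $1$ per surviving CCS. Exploration by neighbours, as in `CALDERA`, is thus polynomially suboptimal for complete enumeration. Its linear cost per surviving CCS, on the other hand, reflects a worst-case barrier.

These results are asymptotic. We have not implemented Algorithm 1. Its memory use and its hidden factor in $n$ are large, and we claim no speed-up on current datasets.

The lower bounds do not exclude gains from algebraic methods, and the best exponent for unrestricted algorithms remains open. We also do not know whether the exponent $2/3$ can be reached with polynomial memory, or as a bound on the delay.

## S-1 Proofs

### S-1.1 Lemmas 1 and 2: changing the graph

**Proof of Lemma 1.** For every $T$, each contracted set lies wholly inside or wholly outside $\mathcal G'[T]$. These sets are connected, so the components of $\mathcal G'[T]$ are the preimages of the components of $\mathcal G[T]$. ∎

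**Proof of Lemma 2.** Give each node $x$ a distinct word $b_1\cdots b_q\in\{\mathtt A,\mathtt C\}^q$, with $q=O(\log m)$. Its codeword is
$$d(x)=\mathtt{AAC}\,b_1\mathtt C\,b_2\mathtt C\cdots b_q\mathtt C,$$
of length $\ell=2q+3$. In a concatenation of codewords, $\mathtt{AA}$ occurs only at the start of a codeword. Hence codewords occur there only at aligned positions.

Put $k=2\ell$. For each edge $xy$, oriented arbitrarily, take all $k$-mers of $d(x)d(x)d(y)d(y)$, and call them *basic*. The *owner* of a basic $k$-mer is the node whose codeword occurs leftmost in it. The $k$-mers at offsets $0,\dots,\ell$ have owner $x$, and those at offsets $\ell+1,\dots,2\ell$ have owner $y$. So the $k$-mers with a given owner $x$ are connected through $d(x)d(x)$, and every edge of $\mathcal G$ is represented by an overlap.

We check that no other adjacency between owners arises. Suppose that a basic $k$-mer $\omega$ is followed by a basic $k$-mer $\omega'$.

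- If $\omega$ does not start with a codeword, its leftmost codeword lies in the overlap and is also leftmost in $\omega'$. The two owners are equal.
- Otherwise $\omega=d(x)d(y)$, where $x=y$ or $xy\in E$. The owner of $\omega'$ is then $y$.

Genome $i$ is the concatenation of the following strings, separated and flanked by runs $\mathtt G^k$:

- every basic $k$-mer whose owner $x$ has $i\in\mathcal I(x)$;
- the prefix and the suffix of length $k-1$ of every basic $k$-mer.

The $k$-mers without $\mathtt G$ are exactly the basic ones, and each has the pattern of its owner. Every $k$-mer containing $\mathtt G$ occurs in all genomes, because of the strings of the second kind. It therefore belongs to no CCS with pattern different from $[n]$. Lemma 1, applied to the basic $k$-mers, gives the bijection.

Each genome has length $O(m\ell^2)$. The de Bruijn graph has $O(m\ell^2)$ nodes and bounded degree. ∎

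### S-1.2 Lemma 3: computing the steps

To process a step $(\mathcal S,u)$, search $\mathcal G[\mathcal I(\mathcal S)\cup\mathcal I(u)]$ from $u$, stopping if $D+1$ nodes are reached. Degrees are bounded, so this takes time $O^*(D)$. The search returns either the light closure or a set of $D+1$ nodes of the heavy closure.

Begin with the steps $(\emptyset,u)$. Keep the light CCSs found in a dictionary, and process the steps of each one once. Every light CCS $\mathcal S$ is found: starting from one of its nodes, we can repeatedly add a neighbour in $\mathcal S$ and take the closure, without leaving $\mathcal S$. There are $q=O(m+ND)$ steps, so the total time is $O^*(mD+ND^2)$.

We choose the hubs to meet all the returned sets of size $D+1$. Among the sets not yet met, some node lies in a fraction $\Omega(D/m)$. Greedy selection therefore uses $O((m/D)\log q)$ hubs. With incidence lists and a priority queue, it runs in time nearly linear in $m+qD$. Finally $N\le|\mathcal V|2^n$, so $\log q=O(n+\log m)$. ∎

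### S-1.3 Lemma 4: correctness of the hub graph

Consider a fork $(\mathcal S,u,v)$, and let $Y=cl(\mathcal S\cup\{u,v\})$. Both $cl(\mathcal S\cup\{u\})$ and $cl(\mathcal S\cup\{v\})$ lie in $Y$. Adding the other node to either one and closing again gives $Y$. There are thus two cases:

- If $Y$ is light, then $\mathcal S\cdot u\cdot v=Y=\mathcal S\cdot v\cdot u$.
- If $Y$ is heavy, then both products are hubs in $Y$.

In particular, the links of Definition 2 are well defined.

For a heavy CCS $C$, let $\mathcal H_C$ consist of the links whose forks satisfy $\mathcal S\cup\{u,v\}\subseteq C$. Their endpoints lie in $C$, and their labels are contained in $\mathcal I(C)$.

Now fix $T$. A link belongs to $\mathcal H[T]$ exactly when its set $Y$ lies in a component of $\mathcal G[T]$, and that component is then heavy. Hence $\mathcal H[T]$ is the vertex-disjoint union of the graphs $\mathcal H_C$, over the heavy components $C$ of $\mathcal G[T]$.

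**$\mathcal H_C$ is non-empty and has pattern $\mathcal I(C)$.** Let $x\in C$. Start with the step $(\emptyset,x)$, and keep taking steps inside $C$ until a hub is returned. This must happen, because $C$ is connected and heavy. The last step $(\mathcal S,u)$ has $x\in\mathcal S\cup\{u\}$. The fork $(\mathcal S,u,u)$ then gives a loop of $\mathcal H_C$ whose label contains $\mathcal I(x)$.

**$\mathcal H_C$ is connected.** For a hub $h\in C$, let $\varphi(h)$ be the set of hubs reachable from $h$ by links of $\mathcal H_C$, including $h$ itself. We extend $\varphi$ to the light CCSs $\mathcal S\subseteq C$, in order of decreasing size, so that
$$\varphi(\mathcal S)=\varphi(\mathcal S\cdot u)\qquad\text{for all }u\in C\cap Ne(\mathcal S).\tag{1}$$

The set $C\cap Ne(\mathcal S)$ is non-empty, since $\mathcal S\ne C$. Let $u,v$ belong to it. Each of $\mathcal S\cdot u$ and $\mathcal S\cdot v$ is either a hub of $C$ or a larger light CCS inside $C$. Therefore
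$$\varphi(\mathcal S\cdot u)=\varphi(\mathcal S\cdot u\cdot v)=\varphi(\mathcal S\cdot v\cdot u)=\varphi(\mathcal S\cdot v).\tag{2}$$
The outer equalities hold by induction, or trivially if the last multiplication has no effect. The middle equality holds because the two products are equal or are joined by a link of $\mathcal H_C$. So (1) defines $\varphi(\mathcal S)$ consistently.

The calculation (2) also applies when $\mathcal S=\emptyset$ and $u,v$ are adjacent nodes of $C$. Since $C$ is connected, $\varphi(\emptyset\cdot u)$ takes a single value $\varphi_0$ for $u\in C$. Every light CCS in $C$ is reached from $\emptyset$ by steps inside $C$, and so is every endpoint of a link of $\mathcal H_C$. By (1), all these endpoints have value $\varphi_0$. Thus $\mathcal H_C$ is connected.

The pieces are therefore exactly the graphs $\mathcal H_C$. The pattern of $\mathcal H_C$ and any of its vertices form a descriptor of $C$, so the map $C\mapsto\mathcal H_C$ is injective. ∎

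### S-1.4 Lemma 5: listing the pieces

For $0\le j\le n$, let $\mathcal P_j$ be the set of components of the graphs $\mathcal H[T]$ with $T\supseteq\{j+1,\dots,n\}$. Then $\mathcal P_n$ is the set of all pieces.

For a piece $P$, let $P/i$ be the set of components formed by those links of $P$ whose labels avoid $i$. If $P$ is a component of $\mathcal H[T]$, these are the components of $\mathcal H[T\setminus\{i\}]$ inside $P$. Consequently $P/i\subseteq\mathcal P_j$ whenever $P\in\mathcal P_j$ and $i\le j$. Also,
$$\mathcal P_{j+1}=\mathcal P_j\cup\bigcup_{P\in\mathcal P_j}P/(j+1).$$

At level $j$ we maintain:

- the pattern and vertex set of each $P\in\mathcal P_j$;
- the lists $P/i$ for $i\le j$;
- the *home* of each link $e$, defined as the component of $\mathcal H[\lambda(e)\cup\{j+1,\dots,n\}]$ that contains $e$.

A piece is determined by its pattern and its least vertex, and we use this pair as its dictionary key. We do not store the link sets of pieces. Level $0$ requires one search of $\mathcal H$.

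**Computing the next level.** Put $a=j+1$. We compute $P/a$ for all $P\in\mathcal P_j$, in order of increasing $|\lambda(P)|$.

Let $e$ be a link of $P$. If $\lambda(e)$ misses some $i\in[j]\cap\lambda(P)$, then $e$ lies in a member $P'$ of $P/i$. This member has a smaller pattern, so $P'/a$ is already known. Otherwise $\lambda(e)\cap[j]=\lambda(P)\cap[j]$. As $P$ is a component of $\mathcal H[\lambda(P)\cup\{j+1,\dots,n\}]$, it is then the home of $e$.

It follows that the links of $P$ avoiding $a$ form exactly the union of these connected graphs:

1. the members of $P'/a$, for $P'\in P/i$ and $i\in[j]\cap\lambda(P)$;
2. the single links with home $P$ whose labels avoid $a$.

Merge those that share vertices, and take the unions of their patterns. This gives the vertex sets and patterns of the members of $P/a$. For a fixed $i$, the graphs of type 1 are vertex-disjoint. So the merge reads at most $n|V(P)|$ vertex occurrences, plus two for each link with home $P$.

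**Updating the tables.** Let $P''\in P/a$.

- For $i\in[j]\cap\lambda(P)$, the list $P''/i$ consists of the type 1 graphs with index $i$ that were merged into $P''$. This holds because deleting the links containing $i$ commutes with deleting those containing $a$.
- For all other $i\le a$, we have $P''/i=\{P''\}$.

A link whose label contains $a$ keeps its home. Any other link moves to the piece into which it was merged as a type 2 graph.

Each link has one home. Each of the $n$ levels therefore uses $O(K+n\sum_P|V(P)|)$ operations on patterns and dictionaries. There are at most $K2^n$ pieces, so each operation takes time polynomial in $n$ and $\log K$. ∎

### S-1.5 Theorem 1: the running time

Algorithm 1 is correct by Lemmas 1, 3, 4 and 5, once each copy of a node is mapped back to its original. The hub graph has $O(m+ND^2)$ links, $O^*(m/D)$ vertices and at most $N$ pieces. The total time is
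$$O^*(mD+ND^2+Nm/D)=O^*(m^{4/3}+Nm^{2/3}).$$
This is the claimed bound when $N\ge m^{2/3}$.

**A second procedure for small $N$.** Draw an arc $u\to v$ whenever $uv\in E$ and $\mathcal I(v)\subseteq\mathcal I(u)$. A strongly connected component with no outgoing arc has a constant pattern and is a CCS. Choose one hub in each such component, which gives at most $N$ hubs.

By a backward search, assign to each node $u$ a hub $f(u)$ reachable from it. Then $f(u)\in cl(\{u\})$. Whenever $u=v$ or $uv\in E$, create a link $f(u)f(v)$ labelled $\mathcal I(u)\cup\mathcal I(v)$.

Let $C$ be a component of $\mathcal G[T]$. The links arising from its nodes and edges form a connected graph, with vertices in $C$ and pattern $\mathcal I(C)$. Every link with label contained in $T$ arises from one such $C$. So the pieces correspond to all the CCSs, and Lemma 5 lists them in time $O^*(m+N^2)$.

Interleave the two procedures, and return the output of the first to finish. ∎

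### S-1.6 Lemma 6, Theorem 2 and Corollary 1: the lower bound for listing

**Proof of Lemma 6.** Assume $\nu\ge2$. Let $\ell$ be the least even integer with $\binom{\ell}{\ell/2}\ge\nu$, so that $2^\ell=O(\nu\log\nu)$. Take $s$ disjoint blocks of $\ell$ samples. In block $j$, choose distinct subsets $\gamma_j(1),\dots,\gamma_j(\nu)$ of size $\ell/2$. Put $T_a=\bigcup_j\gamma_j(a_j)$.

The graph has three kinds of nodes.

- *Junctions* $z_{w,j}$, for $w\in[W]$ and $0\le j\le s$, have the empty pattern. All the $z_{w,0}$ are identified into one node $z_0$, and all the $z_{w,s}$ into one node $z_s$.
- For each entry $X^j[w,b]=1$, an *entry node* with pattern $\gamma_j(b)$ is adjacent to $z_{w,j-1}$ and $z_{w,j}$.
- An *apex* with pattern $[n]$ is adjacent to all junctions.

This graph is connected, and $\nu^2\le m=O(\nu^3)$.

Every CCS contains a junction, and is determined by that junction and its pattern. At most $2\cdot2^{s\ell}$ CCSs contain $z_0$ or $z_s$. Any other CCS contains neither the apex nor an entry node of $X^1$ or $X^s$, since closure would add $z_0$ or $z_s$. Its pattern therefore lies in the $s-2$ middle blocks. Hence
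$$N\le2\cdot2^{s\ell}+sW2^{(s-2)\ell}=\tilde O(\nu^s).$$

If $y(a)=1$, a witness $w$ gives a path from $z_0$ to $z_s$ with pattern $T_a$. Its closure is a CCS with that pattern.

Conversely, a CCS with pattern $T_a$ avoids the apex and contains entry nodes of $X^1$ and $X^s$. It thus contains a simple path from $z_0$ to $z_s$. Such a path stays in a single chain $w$, and uses an entry node $X^j[w,b_j]=1$ for each $j$. We have $\gamma_j(b_j)\subseteq\gamma_j(a_j)$, and these sets have equal size. So $b_j=a_j$ for all $j$, and $y(a)=1$. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le1/3$. Add one new sample to every pattern and apply Lemma 2. This turns the graph of Lemma 6 into a de Bruijn graph with $n=O(\log m)$, $m=\tilde O(\nu^3)$ and $N=\tilde O(\nu^s)$. The product $y$ can be read from its list of patterns.

(a) Choose $s\ge3c$, and let $\Gamma$ be a graph on $\nu$ vertices. Index the rows by ordered pairs $w$ of vertices. Set $X^j[w,b]=1$ when $w$ is an edge and $b$ is adjacent to both of its ends. Then $\Gamma$ has an $(s+2)$-clique if and only if $y(a)=1$ for some tuple $a$ that is itself an $s$-clique. The supposed algorithm decides this in time
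$$\tilde O(\nu^{3c}+\nu^s+\nu^{s+2-3\varepsilon})=O(\nu^{s+2-\varepsilon}).$$

(b) Take $s=2$. Either running time gives the Boolean product of a $\nu\times\nu^2$ matrix and a $\nu^2\times\nu$ matrix in time $O(\nu^{4-\varepsilon})$. A square product of order $\nu^2$ splits into $\nu^2$ such products. It can therefore be computed in time $O((\nu^2)^{3-\varepsilon/2})$. ∎

**Proof of Corollary 1.** The outputs for the patterns $T_a$ compute the generalized Boolean product. By Wegener's theorem, the circuit has $\Omega(\nu^{s+2})$ gates. On the other hand, $Nm^{2/3}=\tilde O(\nu^{s+2})$. ∎

### S-1.7 Theorem 3: the lower bound with pruning

Suppose that such an algorithm exists. We may assume that $\varepsilon\le1$, and that $c$ is an integer which also bounds the degree of the polynomial hidden by $O^*$. Set
$$t=\lceil(2c+2)/\varepsilon\rceil,\qquad L=c+1,\qquad r=Lt.$$

We will detect an $r$-clique in a graph $\Gamma$ on $\nu$ vertices, for large $\nu$. Grouping the clique vertices into tuples follows the reduction from clique to orthogonal vectors of Abboud et al. [2018]. The choice of phenotypes and the padding serve to control Tarone's threshold.

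**Construction.** Put
$$Q=(L+1)(\nu+2)^{r-t},\qquad \sigma=\lceil\log_2(2Q/\alpha)\rceil .$$
For large $\nu$ we have $\sigma\ge\binom r2$. Split the positions $[r]$ into $L$ layers of $t$ positions each.

Create $\sigma$ blocks. For each pair of positions, one block has that pair as its domain. Its *valid assignments* send the two positions to adjacent vertices of $\Gamma$. Every remaining block has empty domain and one valid assignment, the empty one.

A *core sample* is a triple $(b,\eta,U)$, where $\eta$ is a valid assignment of block $b$ and $U\subseteq[L]$. Its phenotype is $|U|\bmod2$, so the core samples are balanced. Let $h$ be the larger of their number and $\sigma^2$. Add extra samples until each phenotype has $h$ samples. Then $n=2h=O(\nu^2)$.

The graph is a star whose centre occurs exactly in the extra samples. It has a leaf $(i,x)$ for each layer $i$ and each assignment $x$ of vertices of $\Gamma$ to the positions of that layer. This leaf is absent from the core sample $(b,\eta,U)$ precisely when

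- $i\notin U$, and
- $\eta$ agrees with $x$ on their common domain.

It is present in all other samples. Thus $m=L\nu^t$, and every node occurs in at least $h$ samples.

Every CCS $\mathcal S$ contains the centre, so it is determined by the set $Z(\mathcal S)=[n]\setminus\mathcal I(\mathcal S)$. Call $\mathcal S$ *complete* if it has a leaf in every layer, and *partial* otherwise.

**Partial CCSs.** Suppose that $\mathcal S$ has no leaf in layer $i$. Toggling the membership of $i$ in $U$ preserves $Z(\mathcal S)$ and reverses the phenotype. Hence $Z(\mathcal S)$ is balanced, and $p(\mathcal S)=1$.

The set $Z(\mathcal S)$ is determined by one of $\nu+2$ states for each position. Either its layer is unused, or all leaves of its layer give it the same specified vertex, or two of them disagree on it. At least one layer is unused, so there are at most $L(\nu+2)^{r-t}$ partial CCSs.

**Complete CCSs.** Here every sample of $Z(\mathcal S)$ has $U=\emptyset$, and each block contributes at most one sample. So $|Z(\mathcal S)|\le\sigma$, and all these samples have phenotype $0$.

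If $|Z(\mathcal S)|=\sigma$, every block contributes. Each layer then has a single leaf in $\mathcal S$, and these leaves together form an ordered $r$-clique. Conversely, every ordered $r$-clique gives such a CCS by closure. We call these the *clique CCSs*.

**Locating the threshold.** If $|Z(\mathcal S)|=z$ with $1\le z\le h$, the minimal p-value is
$$\psi(z)=2\binom hz\Big/\binom{2h}z=2^{1-z}\prod_{i=0}^{z-1}\frac{2h-2i}{2h-i}.$$
It is attained when all of $Z(\mathcal S)$ has one phenotype. Put $\psi(0)=1$. The function $\psi$ is non-increasing, and $\psi(\sigma-1)\ge2\psi(\sigma)$.

Each factor of the product lies between $1-i/h$ and $1$. Since $h\ge\sigma^2$, we get
$$2^{-\sigma}\le\psi(\sigma)\le2^{1-\sigma}.$$
Let $\kappa=\lfloor\alpha/\psi(\sigma)\rfloor$. Then $Q\le\kappa\le4Q$, and
$$\psi(\sigma)\le\alpha/\kappa<2\psi(\sigma)\le\psi(\sigma-1).$$
So only partial CCSs and clique CCSs can have $p^\star\le\alpha/\kappa$.

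Suppose that $\Gamma$ has at most $\nu^{r-t}$ ordered $r$-cliques. These two classes then contain at most $Q\le\kappa$ CCSs in total, and so $k_0\le\kappa\le4Q$. Every clique CCS has $p=\psi(\sigma)\le\alpha/k_0$ and is significant.

**The clique algorithm.** First test $2\nu^t$ uniformly random $r$-tuples. If there are more than $\nu^{r-t}$ ordered cliques, this finds one with probability at least $1-e^{-2}$.

If none is found, run the supposed algorithm, stopping it when it exceeds its time bound for $k_0=4Q$. Answer yes if it outputs a pattern that misses exactly $\sigma$ samples.

A partial CCS is never significant, so a positive answer is always correct. If the number of ordered cliques is between $1$ and $\nu^{r-t}$, the run finishes and the answer is positive. The total time is
$$\tilde O\big(\nu^{t+2}+\nu^{2c}(\nu^{ct}+\nu^{r-t}\nu^{t(1-\varepsilon)})\big)=\tilde O(\nu^{r-2}),$$
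which contradicts the hypothesis.

For de Bruijn graphs, apply Lemma 2 to the star. This multiplies the bound on $m$ by $O(\log^2m)$, and every node still occurs in at least half of the samples. The only CCS that can be added has pattern $[n]$, and hence $p^\star=1$. So $k_0$ and the significant patterns are unchanged. ∎
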